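# THE MINIMAL PENALTY FOR WEAK CONSISTENCY OF BIC-TYPE CRITERIA ON A DENSE GENETIC MAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the regression of a trait with Gaussian errors on $p$ equally spaced markers of one backcross chromosome, where $p$ is polynomial in the sample size $n$. For $p\ge n$ the identifiability condition used in the consistency theory of modified versions of BIC fails. We find, to first order, the smallest penalty per marker with which a criterion recovers the number of quantitative trait loci (QTL) and their approximate positions. It equals $\max\{\ln q,\,2\ln W\}$, where $q=\min(n,p)$, $W=(q\sigma^2/n)\sum_j\beta_j^{-2}$, the $\beta_j$ are the QTL effects and $\sigma^2$ is the error variance. The number of QTL may grow almost as fast as $\sqrt q$. We assume bounded effects, a bound on the size of searched models, and a signal strength condition whose order cannot be improved in general. Under these assumptions mBIC is consistent, and so is mBIC2 if the search is limited to a multiple of the true size. For $p\ge n$, BIC overestimates the number of QTL as soon as two extra markers are allowed.

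**2000 AMS Mathematics Subject Classification:** Primary: 62J05; Secondary: 62F12, 92D10.

**Key words and phrases:** Sparse linear regression, QTL mapping, dense markers, mBIC, minimal penalty, consistency.

## 1. INTRODUCTION

To locate quantitative trait loci (QTL), one regresses a trait on genetic markers and chooses a small set of them. The Bayesian Information Criterion (BIC) tends to choose too many [5], and this led to the criteria mBIC [3], mBIC2 [7] and EBIC [6]. Szulc [15], building on [12], proved weak consistency of mBIC and mBIC2 with a growing number of true regressors. His identifiability condition requires every small model that omits a true regressor to fit the mean much worse than the true model. Later results for correlated designs, such as [8] and [21], also assume a margin of this kind.

Dense genetic maps have no such margin. If a chromosome carries more markers than there are individuals, then neighbouring markers differ in only a few individuals or coincide. The true model cannot then be recovered, but we can still ask for the number of QTL and their approximate positions. It is also unclear how large the penalty should be, since the markers are far from being separate tests. In practice the penalty is calibrated by simulation [5] or through an effective number of markers [2].

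In this paper we answer these questions for one backcross chromosome with Gaussian errors. We assume a polynomial number of markers, bounded effects, a bound on the model size, and that each effect is large enough relative to the distance to the nearest other QTL. We identify a critical penalty $\lambda^*$. Penalties above $(1+\eta)\lambda^*$ recover the number of QTL and locate all of them (Theorem 3.1). Penalties below $(1-\eta)\lambda^*$ overestimate this number (Theorem 4.1). For $p\ge n$ the critical penalty is $\ln n$ when there are a few QTL of fixed effect, and it rises to $2\ln n$ as the effects weaken. We also show that the order of our signal condition cannot be improved in general (Theorem 4.2), and we count the "ghost" QTL reported for a purely polygenic trait (Theorem 4.3).

## 2. MODIFIED VERSIONS OF BIC FOR LINKED MARKERS

The chromosome is the interval $[0,L]$, with $L$ fixed. In Haldane's model the genotype of individual $i$ at position $t$ is
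$$x_i(t)=x_i(0)(-1)^{N_i((0,t])}.$$
Here $x_i(0)=\pm1$ with equal probabilities, $N_i$ is a Poisson process of *crossovers* with rate one, and all these objects are independent. We put $x(t)=(x_1(t),\dots,x_n(t))^T$. The *markers* are the points $L/p,2L/p,\dots,L$. We consider the model
$$y=\mu+\epsilon,\qquad \mu=\sum_{j=1}^k\beta_jx(t_j),\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\tag{2.1}$$
where $\epsilon$ is independent of the genotypes and $\sigma$ is unknown. The QTL $t_1<\dots<t_k$, $k\ge1$, are markers and form the set $s_0$. The quantities $p,k,t_j,\beta_j$ may depend on $n$.

Let $\hat s$ be any minimizer of
$$n\ln RSS(s)+\operatorname{pen}(|s|)\tag{2.2}$$
over sets $s$ of at most $K$ markers, where $RSS$ is the residual sum of squares. The price of one more marker is $\lambda(m)=\operatorname{pen}(m+1)-\operatorname{pen}(m)$. It equals

- $\ln n$ for BIC, and $\delta\ln n$ for the criterion $\mathrm{BIC}_\delta$ of [5];
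- $\ln n+2\ln(p/4)$ for mBIC;
- $\ln n+2\ln p-2\ln(m+1)$ for mBIC2.

Lander and Botstein [10] studied the scan of a dense map for a single QTL. Siegmund [13] used the analogy with change-point problems to derive criteria for several QTL. For change points, consistency of the Schwarz criterion goes back to Yao [20], and optimal detection and localization rates are given in [19] and [16]. These results do not apply to (2.1). The error of one individual enters at all of its crossovers, so $RSS$ is not a sum over segments of the chromosome. Gaussian designs with a similar dependence were studied in [9] from the point of view of efficient algorithms. We know of no earlier determination of the minimal penalty in (2.1).

## 3. WEAK CONSISTENCY WITHOUT IDENTIFIABILITY

Let $q=\min(n,p)$. Let $d_j$ be the smaller of $1$ and the distance from $t_j$ to the nearest other QTL, and let $d=\min_jd_j$.

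SPARSITY CONDITION: for some constants $a\in(0,1)$ and $b>1$,
$$n^a\le p\le n^b,\quad \max_j|\beta_j|\le b\sigma,\quad k\le K\le q^{1-a}d,\quad 0\le\lambda(m)\le b\ln n\ \ (m<K).\tag{3.1}$$

RESOLUTION CONDITION:
$$\min_j\frac{n\beta_j^2d_j}{\sigma^2\ln n}\to\infty.\tag{3.2}$$

The second condition has the form familiar from change-point problems ([19], [16]). Define
$$W=\frac{q\sigma^2}{n}\sum_{j=1}^k\frac1{\beta_j^2},\qquad \lambda^*=\max\{\ln q,\ 2\ln W\}.$$
Since $\sum_jd_j\le L+1$, the two conditions give, for large $n$,
$$k^2\le(L+1)q^{1-a},\qquad d\ge q^{a-1},\qquad a\ln n\le\lambda^*\le2\ln q.\tag{3.3}$$

The formula for $\lambda^*$ can be explained as follows. Two close markers single out the individuals that recombine between them. There are about $q$ such contrasts, and the best of them lowers $n\ln RSS$ by about $2\ln q$, at the price of two markers. If one of the two can also serve as the estimate of a QTL, the price is only one marker. There are about $W$ contrasts of this cheaper kind.

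For a constant $\Gamma$ put
$$r_j=\frac{\Gamma\sigma^2\ln n}{n\beta_j^2},\qquad U_j=[t_j-r_j,t_j+r_j]\cap(0,L].$$
By (3.2), $r_j=o(d_j)$. We call a model *correct* if it consists of exactly $k$ markers, one in each *window* $U_j$. If all $r_j<L/p$, then $s_0$ is the only correct model.

THEOREM 3.1. *Assume the model* (2.1), *the conditions* (3.1) *and* (3.2), *and that $\lambda(m)\ge(1+\eta)\lambda^*$ for all $m<K$ and a fixed $\eta>0$. Then, for a constant $\Gamma=\Gamma(a,b,L,\eta)$,*
$$P(\hat s\text{ is correct})\to1.$$

We need three lemmas. In all proofs $\sigma=1$, $n$ is large, and "w.h.p." means with probability tending to one. The constants $c,C,C_0>0$ depend only on $a,b,L$, while $C_\Gamma$ may also depend on $\Gamma$. All $o(\cdot)$ terms are uniform over models and intervals. We write $H(T)$ for the projection onto the span of $x(u)$, $u\in T$.

Intervals have the form $(u,u']$ or $[0,u']$. By $|I|$ we mean the length of $I$, increased by $1$ if $0\in I$. The process $M(t)=e^{2t}x(t)$ is a martingale. Put
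$$D_{(u,u']}=x(u')-x(u),\qquad \xi_{(u,u']}=M(u')-M(u),\qquad \xi_{[0,u']}=M(u').$$
For a step function $g=\sum g_I1_I$ let $\xi(g)=\sum g_I\xi_I$. Then
$$|\xi(g)_i|\le C\Big(|g(0)|+\int_0^L|g|\,dt+\int|g|\,dN_i\Big).\tag{3.4}$$

The *gaps* of a set $S=\{u_1<\dots<u_m\}$ are $[0,u_1],(u_1,u_2],\dots,(u_{m-1},u_m]$. An interval is *long* if $n|I|\ge\ell:=(\ln n)^6$, and *short* otherwise. By induction from the left, the vectors $x(u)$, $u\in S$, have the same span as the vectors $\xi_I$ of the long gaps together with the vectors $D_I$ of the short gaps.

The first lemma replaces the sparse Riesz condition. Its lower bounds come from the individuals with at most one crossover.

LEMMA 3.1. *W.h.p. each individual has at most $\ln n$ crossovers, each interval $I$ contains at most $C(n|I|+\ln n)$ crossovers, and the following statements hold.*

(i) *For disjoint intervals, $\|\sum g_ID_I\|^2$ and $\|\sum g_I\xi_I\|^2$ are at most $C\sum g_I^2(n|I|+\ln n)$. For any two intervals, $|\langle\xi_I,\xi_J\rangle|\le C(n|J|+\ln n)$.*

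(ii) *Let $v=\sum_{u\in S}\alpha_ux(u)$ and $S'\subset S$. If $C_0\ln n/n\le\rho_u\le\min\{L+2,\operatorname{dist}(u,S\setminus\{u\})\}$ for $u\in S'$, then $\sum_{u\in S'}n\rho_u\alpha_u^2\le C\|v\|^2$.*

(iii) *Let $v=\sum g_I\xi_I+v'$, where the sum is over the long gaps of $S$ and $v'$ is a combination of the $D_I$ over its short gaps. Then $\sum n|I|g_I^2+\|v'\|^2\le C\|v\|^2$. In particular, $\|\xi_I\|^2\ge cn|I|$ for long $I$.*

Proof. Let $R_i=N_i((0,L])$. We have $E\exp(R_i1\{N_i(I)>0\})\le1+C|I|$. For $I\subset(0,L]$, the number of individuals whose only crossover lies in $I$ is binomial with parameters $n$ and $e^{-L}|I|$. Apply Chernoff bounds to the intervals with endpoints in $(L/n)\mathbb Z$, and compare other intervals with these. W.h.p. we get $\max_iR_i\le\ln n$ and
$$\sum_iR_i1\{N_i(I)>0\}\le C(n|I|+\ln n)\quad\text{for all }I.$$
Moreover, at least $cn$ individuals have $R_i=0$, and each $I\subset(0,L]$ with $|I|\ge C_0\ln n/n$ contains the crossovers of at least $cn|I|$ individuals with $R_i=1$.

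By the Cauchy–Schwarz inequality, $(\sum g_ID_I)_i^2\le4R_i\sum g_I^21\{N_i(I)>0\}$. This proves (i) for $D$. The rest of (i) follows from
$$\xi_{(u,u']}=e^{2u'}D_{(u,u']}+(e^{2u'}-e^{2u})x(u),$$
which also gives $\|\xi_I\|_\infty\le C$ and $\|\xi_J\|_1\le C(n|J|+\ln n)$.

For $v=\sum\alpha_ux(u)$ let $G(t)=\sum_{u\ge t}\alpha_u$. Then
$$v_i=\pm G(0)\ \text{ if }R_i=0,\qquad v_i=\pm(G(0)-2G(\tau))\ \text{ if }\tau\text{ is the only crossover of }i.\tag{3.5}$$
The function $G$ has a constant value $G_I$ on each gap, equal to $G(0)$ on the first one. Hence $\sum n|I|G_I^2\le C\|v\|^2$, where the sum is over the gaps with $|I|\ge C_0\ln n/n$. Since $|\alpha_u|$ is the size of the jump of $G$ at $u$, and $G=0$ after the last point, (ii) follows.

In (iii) put $g=\sum g_I1_I$. On the long gaps,
$$G(t)=e^{2t}g(t)+2\int_t^Le^{2u}g(u)\,du,$$
and elsewhere $g=0$. Gronwall's inequality gives $\sum|I|g_I^2\le C\sum|I|G_I^2$, both sums being over the long gaps. The bound for $v'$ now follows from (i). ■

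On this event there are at most $Cn$ different vectors $x(t)$. For a fixed projection $H$ of rank $m$,
$$P(\|H\epsilon\|>\sqrt m+\sqrt{2z})\le e^{-z}.\tag{3.6}$$
By a union bound, w.h.p., for all finite $T\subset[0,L]$ and all $v$ in the span of $\mu$ and $x(u)$, $u\in T$,
$$\langle\epsilon,v\rangle^2\le(2+o(1))(|T|+1)\|v\|^2\ln n.\tag{3.7}$$
Consequently, for a fixed $\theta\in(0,1)$ and all $s$,
$$RSS(s)\ge\|\epsilon\|^2+\theta\|H(s)y-\mu\|^2-\frac{2+o(1)}{1-\theta}(|s|+1)\ln n.\tag{3.8}$$

The errors made at all $k$ loci can together be far larger than the price of one marker. The second lemma shows that they hardly affect any single place on the chromosome.

For a correct model $\{u_1,\dots,u_k\}$ let $J_j$ be the interval between $u_j$ and $t_j$. Let $\mathcal H$ be the class of functions $h=h_1+h_2$ such that, for some correct model,

- $h_1=\sum_j\theta_j1_{J_j}$ with $|\theta_j|\le|\beta_j|$;
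- $h_2=\sum h_I1_I$, the sum being over the gaps of this model, with $\sum h_I^2\le n^{-a/2}$.

LEMMA 3.2. *Assume* (3.1) *and* (3.2). *W.h.p., for all $h\in\mathcal H$ and all gaps $I$ of sets of markers,*
$$|\langle\xi(h1_{I^c}),\xi_I\rangle|\le n^{-a/5}\sqrt{n|I|}+C\ln^2n,\tag{3.9}$$
$$\sum_{i:N_i(I)>0}\xi(h1_{I^c})_i^2\le C\quad\text{if }I\text{ is short}.\tag{3.10}$$

Proof. Fix $I$. For an interval $V$ let $\Omega(V)=\sup_{J\subset V}|\langle\xi(1_{J\setminus I}),\xi_I\rangle|$, the supremum being over intervals. We claim that
$$E\,\Omega(V)^2\le Cn|I||V|.$$
To the right of $I$, the process $F(t)=\langle M(t),\xi_I\rangle$ is a martingale with $E(F(t)-F(t'))^2\le Cn|I||t-t'|$. To the left of $I=(u,u']$ we have $F(t)=e^{4t-2u}\tilde F(t)$, where $\tilde F(t)=e^{2(u-t)}\langle x(t),\xi_I\rangle$. By reversibility, $\tilde F$ is a martingale as $t$ decreases from $u$, and its increments obey the same bound. Also $E\tilde F(u)^2\le Cn|I|$, because $\tilde F(u)$ is a sum of independent centred terms. Doob's inequality on each side proves the claim.

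Let $Y$ be the supremum over $\mathcal H$ of the left side of (3.9). The $j$th gap of any correct model lies in a nonrandom interval $V_j$, with $\sum|V_j|\le C$. Therefore
$$Y\le\sum_j|\beta_j|\Omega(U_j)+n^{-a/4}\Big(\sum_j\Omega(V_j)^2\Big)^{1/2},$$
and (3.3) gives
$$EY\le C\sqrt{n|I|}\big(k\sqrt{\Gamma\ln n/n}+n^{-a/4}\big)\le Cn^{-a/4}\sqrt{n|I|}.$$

We use Theorem 6.21 of [11]: independent centred random elements $Y_i$ of a separable Banach space satisfy
$$\Big\|\,\big\|\textstyle\sum_iY_i\big\|\,\Big\|_{\psi_1}\le C\Big(E\big\|\textstyle\sum_iY_i\big\|+\big\|\max_i\|Y_i\|\big\|_{\psi_1}\Big),$$
where $\|\cdot\|_{\psi_1}$ is the exponential Orlicz norm. Take $Y_i=(\xi(h1_{I^c})_i\,\xi_{I,i})_{h\in\mathcal H}$ with the supremum norm. These elements lie in a finite-dimensional space. They are centred, since martingale increments are orthogonal, and $\|Y_i\|\le C(1+R_i)$ by (3.4). Thus $Y\le C\ln n\,(EY+\ln n)$ with probability at least $1-n^{-2b-1}$. A union bound over $I$ proves (3.9).

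Let $U$ be the union of the windows with $|\beta_j|>n^{-1/8}$. By (3.3) its length is at most $n^{-1/4}$. Outside $U$ we have $|h|\le2n^{-a/8}$, so (3.4) gives
$$|\xi(h)_i|\le Cn^{-a/8}\ln n+CN_i(U).\tag{3.11}$$
The same holds for $h1_{I^c}$, with $U\setminus I$ in place of $U$. Condition on the crossovers in a short interval $I$, of which there are at most $C\ell$. Then $\sum_{i:N_i(I)>0}N_i(U\setminus I)$ is Poisson with mean at most $n^{-1/5}$. It exceeds a suitable constant with probability at most $n^{-2b-1}$, and (3.10) follows. ■

The third lemma produces the constant $\lambda^*$. Cut $[-1,L+1]$ at the midpoints between consecutive QTL into $k$ *cells*. Suppose that a model $s$ has $m_j$ markers in cell $j$. We call this cell

- *clean*, with weight $0$, if $s$ meets $U_j$ and $m_j=1$;
- *crowded*, with weight $m_j-1$, if $s$ meets $U_j$ and $m_j\ge2$;
- *missed*, with weight $m_j+2$, if $s$ does not meet $U_j$.

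Cells that are not clean are *bad*. Let $\Phi(s)$ be the total weight, so that $s$ is correct exactly when $\Phi(s)=0$. Let $T(s)$ consist of the points of $s\cup s_0$ in the bad cells and the points of $s$ in the clean cells adjacent to them. Then $|T(s)|\le5\Phi(s)$.

LEMMA 3.3. *Assume* (3.1) *and* (3.2). *W.h.p., for all sets $s$ of markers,*
$$\|H(T(s))\epsilon\|^2\le(1+o(1))\lambda^*\Phi(s).$$

Proof. We condition on genotypes satisfying Lemma 3.1. We round positions on a scale adapted to their spacing, as is done for single intervals in [1], and count the outcomes. The symbol $\Lambda$ denotes a power of $\ln n$ which may change from line to line.

*Rounding.* In a bad cell $j$ with $m$ markers, consider these markers together with $t_j$. We count $t_j$ twice if $t_j\in s$, so there are $m+1$ points. Draw an arrow from each point $u$ to the nearest among the other points and the two ends of the cell. Let $\rho_u$ be its length.

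Put $\rho_0=\ell/q$, and let $\rho'_u$ be the smallest of $\rho_0,2\rho_0,4\rho_0,\dots$ that is at least $\rho_u$. The *code* of $u$ consists of $\rho'_u$ and the largest multiple $\tilde u$ of $\rho'_u/\ln n$ not exceeding $u$. If $\rho'_u=\rho_0$, the code also includes the vector $x(u)$. For this vector there are at most $C\ell$ choices, as we see by counting markers when $q=p$ and crossovers when $q=n$.

Let $v=\sum_{u\in T(s)}\alpha_ux(u)$ be a unit vector. Form $\tilde v$ by replacing $x(u)$ with $x(\tilde u)$ when $u$ is in a bad cell and $\rho'_u>\rho_0$, and with $x(t_j)$ when $u$ is in a clean cell $j$. In the latter case put $\rho_u=d_j/4$. Each moved point travels a distance $o(\rho_u)$ and has $n\rho_u\ge\ell$. Lemma 3.1(i) and (ii) give $\|v-\tilde v\|=o(1)$. By (3.7),
$$\|H(T(s))\epsilon\|\le(1+o(1))\|\tilde H\epsilon\|+o\big(\sqrt{\Phi(s)\ln n}\big),\tag{3.12}$$
where $\tilde H$ is a projection of rank at most $5\Phi(s)$, determined by the bad cells and the codes of their points.

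*Counting.* Arrow lengths do not increase along a path, and every cycle has two points. Hence the points of a cell form trees attached to the ends of the cell, and components containing a cycle. In each component with a cycle choose a point of the cycle as the *root*, taking $t_j$ if possible. The resulting unlabelled forest, with $t_j$ marked, has at most $C^{m+1}$ shapes.

A point has at most $\Lambda q$ possible codes, and at most $\Lambda(1+q\Delta)$ if it lies within distance $\Delta$ of a given position. A point other than a root has only $\Lambda$ possible codes once we know the cell and the code of the target of its arrow. Indeed, the target is an end of the cell or is coded on a scale at least as fine. It remains to count the choices of $j$ and of the codes of the roots. We omit factors $\Lambda^{m+1}$, and use $q\le e^{\lambda^*}$ and $k,W\le e^{\lambda^*/2}$.

A missed cell has at most $(m+1)/2$ roots. The count is at most $kq^{(m+1)/2}\le e^{(m+2)\lambda^*/2}$.

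In a crowded cell the arrow from $t_j$ has length at most $r_j$ and leads to a marker. Let $f$ be the number of roots outside the component of $t_j$, so that $m\ge2f+1$. There are three cases.

- The component of $t_j$ has a root other than $t_j$. Then $m\ge2f+2$, and this root lies within $mr_j$ of $t_j$. The count is at most $(k+W)q^f$.
- There is no such root and $f\ge1$. The code of any of the $f$ roots leaves at most two choices for $j$, since the cell is longer than the rounding step. The count is at most $q^f$.
- There is no such root and $f=0$. The count is at most $k$.

As $m\ge2$, each of these counts is at most $2e^{(m-1)\lambda^*/2}$.

Thus there are at most $(\Lambda e^{\lambda^*/2})^\phi$ coded cells of weight $\phi$. An integer $\Phi$ has fewer than $2^\Phi$ compositions, so there are at most $(2\Lambda e^{\lambda^*/2})^\Phi$ projections $\tilde H$ with total weight $\Phi$. Apply (3.6) with $z=\Phi(\lambda^*/2+\ln(2\Lambda)+\ln\ln n)$. The total failure probability is at most $\sum_{\Phi\ge1}(\ln n)^{-\Phi}\to0$. Together with (3.12) this proves the lemma. ■

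Proof of Theorem 3.1. We may assume $\eta\le1$ and $\Gamma\ge C_0b^2$. We work on the events above and on $|\|\epsilon\|^2-n|\le\sqrt n\ln n$. Let $\hat\mu=H(\hat s)y$. Comparison with $s_0$ gives $RSS(\hat s)\le\|\epsilon\|^2+CK\ln n$. By (3.8),
$$\|\hat\mu-\mu\|^2\le CK\ln n,\qquad RSS(\hat s)=n(1+O(n^{-a/3})).\tag{3.13}$$
Since $e^z-1\ge z$, every model $s'$ with $|s'|\le K$ satisfies
$$RSS(s')-RSS(\hat s)\ge\frac{RSS(\hat s)}n\big(\operatorname{pen}(|\hat s|)-\operatorname{pen}(|s'|)\big).\tag{3.14}$$

We repair $\hat s$ in its bad cells only. Let $u_j$ be the point of $\hat s$ in cell $j$ if this cell is clean, and let $u_j=t_j$ otherwise. The model $s'=\{u_1,\dots,u_k\}$ is correct. Put $\gamma_j=e^{-2t_j}\beta_j$ and $\mu'=\sum\gamma_jM(u_j)$. Then $\mu'-\mu=\xi(h_1)$ with $h_1=\sum\pm\gamma_j1_{J_j}$, and Lemma 3.1(i) gives $\|\mu'-\mu\|^2\le C_\Gamma k\ln n$.

Expand $\hat\mu-\mu'$ over the gaps of $S=\hat s\cup s'$, using $\xi_I$ for long gaps and $D_I$ for short ones. Call a gap *quiet* if all its endpoints other than $0$ lie in clean cells. A quiet gap is a gap of $s'$ and has $|I|\ge d/2$, so it is long. Write
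$$\hat\mu-\mu'=\xi(h_2)+v,$$
where $h_2=\sum h_I1_I$ collects the quiet gaps. Lemma 3.1(iii) gives $\sum h_I^2\le C_\Gamma K\ln n/(nd)\le n^{-a/2}$. Hence $h=h_1+h_2\in\mathcal H$. The vector $\mu'+\xi(h_2)$ lies in the span of the model $s'$, so
$$RSS(s')-RSS(\hat s)\le2\langle\epsilon-\xi(h),v\rangle-\|v\|^2.\tag{3.15}$$

Let $\Phi=\Phi(\hat s)$. The vector $v$ lies in the span of the markers in $T(\hat s)$, so Lemma 3.3 bounds $\langle\epsilon,v\rangle$. We next bound $\langle\xi(h),v\rangle$.

A gap $I$ of $S$ meets at most two of the intervals $J_j$. If it meets $J_j$, then cell $j$ is clean, $I\supset J_j$ and $|I|\ge d_j/4$. In this case Lemma 3.1(i) and (3.2) give
$$|\gamma_j\langle\xi_{J_j},\xi_I\rangle|\le\frac{C_\Gamma\ln n}{|\beta_j|}=o\big(\sqrt{n|I|\ln n}\big).$$
Combining this with (3.9), for every long gap of $S$ we obtain
$$\langle\xi(h-h_21_I),\xi_I\rangle=o\big(\sqrt{n|I|\ln n}\big).\tag{3.16}$$
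At most $6\Phi$ gaps are not quiet. On all of them $h_2=0$, and on the short ones $h=0$. The vector $D_I$ is supported on the individuals with a crossover in $I$. Hence (3.16), (3.10), Lemma 3.1(iii) and the Cauchy–Schwarz inequality give
$$|\langle\xi(h),v\rangle|\le o\big(\sqrt{\Phi\ln n}\big)\|v\|.$$

Let $\nu$ be the number of missed cells and $\Delta=|\hat s|-k$. Then $\Phi=\Delta+3\nu$ and $\Delta\ge-\nu$. If cell $j$ is missed, then $v=\hat\mu-\mu'-\xi(h_2)$ has the coefficient $-\beta_j$ at $x(t_j)$, and no other point of $S$ lies within $r_j$ of $t_j$. Lemma 3.1(ii) therefore gives $\|v\|^2\ge c\Gamma\nu\ln n$.

Insert these bounds into (3.15), and use $2zw-w^2\le z^2/(1-\theta)-\theta w^2$ with $\theta=\eta/4$. As $\lambda^*\le2\ln n$, we get
$$RSS(s')-RSS(\hat s)\le(1+\eta/2)\lambda^*\Delta-(c\eta\Gamma-9)\nu\ln n.\tag{3.17}$$
Choose $\Gamma$ so large that $c\eta\Gamma-9>2b$.

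If $\Delta>0$, then by (3.14) the left side of (3.17) is at least $(1+3\eta/4)\lambda^*\Delta$, which is impossible. If $\Delta\le0$, then the left side is at least $-2b\nu\ln n$. This forces $\nu=0$, hence $\Phi=0$, and $\hat s$ is correct. ■

COROLLARY 3.1. *Assume* (2.1), (3.1) *and* (3.2). *Then, for a suitable $\Gamma$, mBIC selects a correct model with probability tending to one. The same holds for mBIC2 if $K=O(k)$.*

Proof. By (3.3), in both cases $\lambda(m)\ge2\ln q+a\ln n-O(1)\ge(1+a/3)\lambda^*$. ■

## 4. OVERESTIMATION AND THE LIMITS OF RESOLUTION

The next theorem shows that $\lambda^*$ cannot be lowered. Its second part decides the borderline case of BIC. The term $\frac12\ln\ln n$ has the same origin as in the scan statistic of Siegmund and Venkatraman [14].

THEOREM 4.1. *Assume* (2.1), (3.1), (3.2) *and $K\ge k+2$. Let $\lambda=\max\{\lambda(k),\lambda(k+1)\}$. Then $P(|\hat s|>k)\to1$ in each of the following cases:*

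(a) *$\lambda\le(1-\eta)\lambda^*$ for a fixed $\eta\in(0,1)$;*

(b) *$p\ge n$ and $\lambda-\ln n-\frac12\ln\ln n\to-\infty$.*

Proof. The case $\Delta\le0$ in the previous proof used no lower bound on the penalty. Hence, for large $\Gamma$, w.h.p. either $|\hat s|>k$ or $\hat s$ is correct. Suppose that $\hat s=\{u_1,\dots,u_k\}$ is correct. We will show that w.h.p. some model violates (3.14).

All gaps are now quiet, so $\hat\mu-\mu=\xi(h)$ with $h\in\mathcal H$. The normal equations read $\langle\epsilon-\xi(h),\xi_I\rangle=0$ for the gaps of $\hat s$. With (3.7) and (3.16) they give $|h_I|\le C\sqrt{\ln n/(n|I|)}$. Writing $\hat\mu=\sum\hat\gamma_jM(u_j)$, we obtain
$$|h_2|\le C\sqrt{\ln n/(nd_j)}\ \text{ on cell }j,\qquad|\hat\gamma_j|\le2|\beta_j|.\tag{4.1}$$

(a) Divide the chromosome, apart from its ends, into *tiles* with marker endpoints and a common length $\delta\in[\ell/q,2\ell/q]$. Put $Z_I=\langle\epsilon,\xi_I\rangle/\|\xi_I\|$. By Bernstein's inequality, w.h.p. all distinct tiles satisfy $|\langle\xi_I,\xi_J\rangle|\le C(\delta\sqrt{n\ln n}+\ln n)$. Given such genotypes, the $Z_I$ are standard normal with correlations $o(1/\ln n)$.

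Take a nonrandom family of $N\to\infty$ tiles. Let $z^2=(2-\eta)\ln N$, and let $\Psi$ be the standard normal tail function. Then $N\Psi(z)\to\infty$, and $P(Z_I>z,Z_J>z)=(1+o(1))\Psi(z)^2$ for $I\ne J$. By Chebyshev's inequality, w.h.p.
$$\#\{I:Z_I>z\}\ge N\Psi(z)/2.\tag{4.2}$$

*The case $\lambda^*=\ln q$.* Use the $N\ge cq/\ell$ tiles that meet no window. For them, (3.9), (4.1) and (3.3) give $\langle\xi(h),\xi_I\rangle=o(\|\xi_I\|)$. Adding the endpoints of a tile with $Z_I>z$ lowers $RSS$ by at least
$$\frac{\langle y-\hat\mu,\xi_I\rangle^2}{\|\xi_I\|^2}\ge(2-\eta-o(1))\ln q.$$
But (3.14) allows a decrease of at most $(2-2\eta+o(1))\ln q$.

*The case $\lambda^*=2\ln W>\ln q$.* Let $w_j=1/(n\beta_j^2)$, so that $W=q\sum w_j$. Keep only the indices with $qw_j\ge q^{a/4}$. By (3.3), the others contribute $o(\sqrt q)=o(W)$ to $W$. Use the tiles lying within $w_j$ of $t_j$ for a kept $j$. Their number is $N\ge cW/\ell$. For kept $j$ we have $|\beta_j|\le n^{-a/8}$ and $n\delta\beta_j^2\le2\ell q^{-a/4}$. Define
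$$Q_j(\epsilon)=|\beta_j|\sup_{u\in U_j}|\langle\epsilon,M(u)-M(t_j)\rangle|.$$
Doob's inequality, applied conditionally on $\epsilon$, gives $EQ_j(\epsilon)\le C_\Gamma\sqrt{\ln n}$.

For a tile $I$ near $t_j$ put $\epsilon^I=\epsilon-Z_I\xi_I/\|\xi_I\|$. Given the genotypes, $\epsilon^I$ is independent of $Z_I$, and $EQ_j(\epsilon^I)\le EQ_j(\epsilon)$ by Jensen's inequality. So the expected number of tiles with $Z_I>z$ and $Q_j(\epsilon^I)>(\ln n)^{3/4}$ is $o(N\Psi(z))$. Lemma 3.1 and (3.7) also give
$$Q_j(\epsilon)\le Q_j(\epsilon^I)+C|Z_I||\beta_j|\sqrt{n\delta}=Q_j(\epsilon^I)+o(1).$$
In view of (4.2), w.h.p. there are a kept $j$ and a tile $I=(u',u'']$ within $w_j$ of $t_j$ such that $Z_I>z$ and $Q_j(\epsilon)=o(\ln n)$.

Move the $j$th fitted marker to $t_j$, keeping all coefficients $\hat\gamma$. The residual becomes $e_0=\epsilon-\xi(h^0)$, where $h^0\in\mathcal H$ and $|h^0|\le C\sqrt{\ln n/(nd_j)}$ on cell $j$. For every marker $u\in U_j$, Lemma 3.1(i) and (3.9) give
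$$|\hat\gamma_j\langle e_0,M(u)-M(t_j)\rangle|\le2Q_j(\epsilon)+C|\beta_j|\Big(nr_j\sqrt{\frac{\ln n}{nd_j}}+n^{-a/5}\sqrt{nr_j}+\ln^2n\Big)=o(\ln n).$$
Taking $u=u_j$, we get $RSS(\hat s)\ge\|e_0\|^2-o(\ln n)$.

Now move this marker to $u'$. The new residual $e_1$ satisfies $\|e_1-e_0\|^2\le C\beta_j^2(nw_j+\ln n)\le C$, so taking $u=u'$ gives $\|e_1\|^2\le\|e_0\|^2+o(\ln n)$. As in the first case, $\langle\xi(h^0),\xi_I\rangle=o(\|\xi_I\|)$, and hence $\langle e_1,\xi_I\rangle\ge(z-C)\|\xi_I\|$. Thus replacing $u_j$ by the pair $u',u''$ lowers $RSS$ by at least $(2-\eta-o(1))\ln W$. Only one marker has been added, so (3.14) allows at most $(2-2\eta+o(1))\ln W$.

(b) Choose $\omega\to\infty$ with $\omega\le\ln\ln n$ and $\lambda\le\ln n+\frac12\ln\ln n-\omega$. Let $z^2=2\ln n+\ln\ln n-\omega$. Cut the chromosome into blocks of length $\ln n/n$. Call a block *regular* if

- it contains at most $2\ln n$ crossovers, all of different individuals;
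- none of these individuals has a crossover in the set $U$ of (3.11);
- the markers in each of its thirds give at least $c\ln n$ different vectors $x(u)$.

For small $c$, a block disjoint from $U$ is regular with probability $1-o(1)$. For the last property, use markers at spacings between $L/n$ and $2L/n$. Each interval between them contains a crossover with probability at least $1-e^{-L}$, independently of the others. Only $o(n/\ln n)$ blocks meet $U$, so w.h.p. at least half of the blocks are regular. A union bound also shows that w.h.p. no two blocks share three recombinant individuals. We condition on such genotypes.

In a regular block, choose one marker for each different vector in the first third, and likewise in the last third. Joining them gives between $c\ln^2n$ and $C\ln^2n$ intervals $I$. Put $Z_I=\langle\epsilon,D_I\rangle/\|D_I\|$. Standard normal variables with correlation $\rho$ satisfy
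$$P(Z>z,Z'>z)\le P(Z+Z'>2z)\le\Psi(z)e^{-z^2(1-\rho)/4}.\tag{4.3}$$
If two of the intervals in one block differ by $m$ crossovers, then $1-\rho\ge m/(4\ln n)$. For given $I$ and $m$ there are at most $C(m+1)$ such intervals. By (4.3) and the second moment inequality, the block contains an interval with $Z_I>z$ with probability at least $c\Psi(z)\ln^2n$. The expected number of such blocks is at least $cn\Psi(z)\ln n\ge ce^{\omega/2}\to\infty$.

The events for two blocks are independent unless the blocks share an individual. Each regular block shares individuals with at most $2\ln^2n$ others, and the correlations between different blocks are at most $C/\ln n$. By (4.3), the variance of the count is at most $1+o(1)$ times its mean. So w.h.p. some $Z_I>z$.

By (3.11) and regularity, $|\langle\xi(h),D_I\rangle|\le n^{-c}\|D_I\|$. Adding the endpoints of $I$ therefore lowers $RSS$ by at least $z^2-o(1)$. By (3.13) and (3.14), the decrease is at most $2\lambda+o(1)\le z^2-\omega+o(1)$, a contradiction. ■

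The following theorem says that no procedure can replace the limit in (3.2) by a small constant.

THEOREM 4.2. *Let $d$ be a multiple of $L/p$ with $q^{a-1}\le d\le n^{-a}$, and let $n\beta^2d\le\frac16\sigma^2\ln(1/d)$. In the model* (2.1), *test a single QTL of effect $\sigma$ at $L$ against the alternative that there are two more QTL in $(0,L/2]$, at distance $d$ and with effects $-\beta$ and $\beta$. For every test, the type I error and the maximal type II error sum to at least $1-o(1)$.*

Proof. Choose $m\ge c/d$ disjoint intervals of length $d$ with marker endpoints in $(0,L/2]$, and mix the corresponding alternatives uniformly. Given the genotypes, the second moment of the likelihood ratio is $m^{-2}\sum_{I,J}\exp(\beta^2\langle D_I,D_J\rangle)$.

Binomial tail bounds give, w.h.p., $\|D_I\|^2\le5nd$ and $|\langle D_I,D_J\rangle|\le C(nd^2+\ln n)$ for all $I\ne J$. The diagonal terms contribute $O(d^{1/6})$, and the other exponents tend to zero uniformly. So the second moment tends to one, and the total variation distance tends to zero. ■

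Many tiny linked effects are known to produce apparent, or ghost, QTL ([17], [18]). The last theorem gives the order of their number. It applies in particular to mBIC.

THEOREM 4.3. *In* (2.1) *let all $p\ge n$ markers have independent $\mathcal N(0,\kappa^2\sigma^2/p)$ effects, independent of the genotypes and errors, with $\kappa>0$ fixed. Assume that $\sqrt n\le K\le n^{1-a}$ and $(2+\eta)\ln n\le\lambda(m)\le b\ln n$ for $m<K$, with fixed $a,\eta>0$ and $b$. Then $|\hat s|/\sqrt{n/\ln n}$ and its reciprocal are bounded in probability.*

Proof. Here constants may also depend on $\kappa$. Take $m=\lceil\sqrt{n/\ln n}\rceil$ nearly equally spaced markers, and move each effect to the nearest of them. This changes $\mu$ by a vector with expected squared norm $O(n/m)$. So this model has $RSS\le\|\epsilon\|^2+O_P(n/m)$. Comparison with it and (3.8) give $RSS(\hat s)/n\to1$ in probability. Then (3.14), and (3.8) with small $\theta$, yield
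$$\|\hat\mu-\mu\|^2+|\hat s|\ln n=O_P(\sqrt{n\ln n}).\tag{4.4}$$
This proves the upper bound.

For the lower bound, fix $\zeta>0$, put $m'=\lfloor\zeta\sqrt{n/\ln n}\rfloor$, and cut the chromosome into $4m'$ equal blocks. Let $G(t)$ be the sum of the effects in $[t,L]$. In each block, pair $cn/m'$ individuals whose only crossover $\tau$ lies in the first third with as many whose only crossover $\tau'$ lies in the last third. Let $V$ be the sum of $(G(\tau)-G(\tau'))^2$ over these pairs. By (3.5), a block containing no marker of $\hat s$ contributes at least $2V$ to $\|\hat\mu-\mu\|^2$.

Given the genotypes, the variables $V$ of different blocks are independent, and each difference $G(\tau)-G(\tau')$ is normal with variance at least $c/m'$. Markov's inequality, applied to the number of small differences, shows that $V\ge c'n/m'^2$ with probability at least $3/4$, for some $c'>0$ not depending on $\zeta$. Hence w.h.p. at least $2m'$ blocks have this property. If $|\hat s|\le m'$, then at least $m'$ of them contain no selected marker, and
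$$\|\hat\mu-\mu\|^2\ge c'\zeta^{-1}\sqrt{n\ln n}.$$
By (4.4), the limiting probability of this event tends to zero with $\zeta$. ■

## 5. DISCUSSION

Under the conditions (3.1) and (3.2), and with $K\ge k+2$, Theorems 3.1 and 4.1 determine the minimal penalty to first order. They have three consequences for the criteria in use.

- For finitely many well separated QTL of fixed effect, the minimal penalty is $\ln q$. For $p\le n$ this is half of the Bonferroni value $2\ln p$. BIC then recovers $s_0$ exactly for $n^a\le p\le n^{1-a}$, whereas for orthogonal regressors it breaks down near $p=\sqrt n$ [4].
- For $p\ge n$, every penalty $\ln n+O(1)$ is too small. This includes mBIC with $p$ replaced by any bounded effective number of markers.
- If $p\ge n$ and $\sigma^2\sum\beta_j^{-2}=n^{w+o(1)}$, then $\mathrm{BIC}_\delta$ is consistent for $\delta>\max(1,2w)$ and overestimates for $\delta<\max(1,2w)$. Any $\delta>2$ works for all admissible effects, so the penalty need not grow with $p$ beyond $p=n$.

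The results concern the exact minimizer of (2.2), one chromosome of fixed length, and a Gaussian model without an intercept. We have not treated stepwise searches or interactions. The second-order term of the minimal penalty also remains open: for $p\ge n$ and fixed QTL, Theorem 4.1(b) gives $\ln n+\frac12\ln\ln n$ as a lower bound, and we have not proved a matching upper bound.
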